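# The Limits of Divergence-Based Regret Bounds for Bandits with Fixed Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for bandits with $N$ fixed and known experts are stated in terms of the similarity between the experts' distributions. We ask how accurate such bounds can become. For every $2\le k\le\sqrt N$, we construct two sets of experts whose minimax regrets differ by a factor of order at least $\sqrt N/\big(k\sqrt{\log(eN/k^2)}\big)$. The two sets nevertheless agree on every divergence among $k$ experts, and on the total variation indices and the KL width of Eldowa et al. We also prove a converse for arbitrary sets of experts: at long horizons, the divergences among $k$ experts determine the regret within a factor $1+\sqrt N/k$, up to logarithms. Hence, to determine the regret up to logarithmic factors, it is necessary and sufficient to compare about $\sqrt N$ experts at a time.

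## I. Introduction

In bandits with fixed expert advice [1], a learner repeatedly chooses one of $N$ known distributions over $K$ actions, called *policies*. It then observes an action drawn from the chosen policy, together with the loss of that action. Policies that overlap reveal information about each other, so the regret should be governed by the similarity within the policy set $\Theta$. Our goal is to find out how much of the structure of $\Theta$ a measure of similarity must see in order to predict the regret.

For stochastic losses, the bounds of [2]–[4] depend on divergences between pairs of policies. For adversarial losses, McMahan and Streeter [5] obtained the bound $\sqrt{2T\mathcal S(\Theta)\log N}$ over $T$ rounds. Eldowa et al. [1] interpreted $\mathcal S-1$ as a generalized total variation. They proved the bounds $\sqrt{2T\mathcal S^*(\Theta)\log N}$ and $\sqrt{2TKD^*(\Theta)}$, where $\mathcal S^*$ refines $\mathcal S$ and $D^*$ is a width in KL-divergence. Later work replaced $\mathcal S^*$ with a chi-squared capacity of the whole set [6] and refined the logarithm [7]. The accompanying lower bounds concern particular families of policies [1], [6] or the worst case over time-varying advice [7], [8]. For $N=2$, the Hellinger distance determines the long-horizon regret up to constants [1], [6]. These works do not say whether divergences among a few policies can do the same for larger $N$.

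Our first contribution (Theorem 3) shows that they cannot, even with the help of all the indices in [1]. Consider any regret bound that depends only on $K,N,T,\mathcal S,\mathcal S^*,D^*$ and on divergences among at most $k\le\sqrt N$ policies. On some policy set, it exceeds the minimax regret by a factor of order at least
$$\frac{\sqrt N}{k\sqrt{\log(eN/k^2)}}.$$

Our second contribution (Theorem 5) shows that this factor is nearly the largest possible. If two policy sets agree on all divergences among $k$ policies, the ratio of their long-horizon regrets is $O(\sqrt N/k)$ when $k\le N^{1/2-\alpha}$ for a fixed $\alpha>0$, and $O(\log^{3/2}N)$ when $k\ge\sqrt N$. The two theorems match within $\sqrt{\log N}$ in the first range, and within $\log^{3/2}N$ for every $k$.

The threshold $\sqrt N$ comes from the approximate inclusion–exclusion theorem of Linial and Nisan [9]. They showed that, for $k\le\sqrt N$, the intersections of at most $k$ out of $N$ sets determine the size of the union within a factor $\Theta(N/k^2)$. We borrow their use of Chebyshev polynomials, and we build set systems with the interpolation method of [10], [11]. Their theorem applies directly to $\mathcal S$, which is the measure of a union. The regret is not a function of $\mathcal S$, however: our two policy sets have the same $\mathcal S$. The converse therefore needs a new quantity that both controls the regret and admits a polynomial approximation.

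## II. Problem Formulation

A policy set is a list $\Theta=(\theta_1,\dots,\theta_N)$ of distributions on $[K]$, known to the learner. Loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ are fixed in advance. In round $t$, the learner picks $I_t\in[N]$, an action $A_t\sim\theta_{I_t}$ is drawn, and the learner sees $(A_t,\ell_t(A_t))$. The minimax regret is
$$R_T^*(\Theta)=\inf_{\text{strategies}}\ \sup_{\ell_1,\dots,\ell_T}\ \max_{i\in[N]}\ \mathbb E\sum_{t=1}^T\langle\theta_{I_t}-\theta_i,\ell_t\rangle .$$

With $D$ denoting the KL-divergence, the indices of [1] are
$$\mathcal S=\sum_j\max_i\theta_i(j),\qquad \mathcal{TV}=\mathcal S-1,$$
$$\mathcal S^*=\sum_j\Big(\max_i\theta_i(j)-\min_i\theta_i(j)\Big),\qquad D^*=\min_\tau\max_iD(\theta_i,\tau).$$

A *divergence of order $k$* is a quantity of the form
$$\sum_j f\big(\theta_{i_1}(j),\dots,\theta_{i_k}(j)\big),$$
where $f:\mathbb R_+^k\to\mathbb R$ satisfies $f(cz)=cf(z)$ for all $c\ge0$. For convex $f$, these are the $f$-dissimilarities of [12]. The divergences of order two determine all pairwise $f$-divergences and Rényi divergences.

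Two sets of $N$ policies, possibly over different actions, are *$k$-wise equivalent* if these quantities agree for all $f$ and all $i_1,\dots,i_k$.

The symbols $\lesssim$ and $\gtrsim$ hide universal constants. Squares and inequalities of vectors are coordinatewise, and $U_A$ is the uniform distribution on a set $A$.

## III. Two General Bounds

### A. A Lower Bound

We need lower bounds that use only some of the policies and remain valid however informative the others are. To obtain them, we add a loss proportional to a vector $b$ that covers the informative actions. Charging for information in this way is familiar from lower bounds for feedback graphs [13].

**Lemma 1.** *Let $g,\nu>0$ and $b\in[0,1]^K$. Let $(\xi_s,\xi_s',v_s)_{s=1}^n$ be triples with $\xi_s,\xi'_s\in\Theta$ and $v_s\in[-1,1]^K$. Suppose that*
$$\langle\xi_s-\xi_s',v_s\rangle\ge2g\quad\text{and}\quad\langle\xi_s+\xi'_s,b\rangle\le g\quad\text{for all }s,\qquad \frac1n\sum_sv_s^2\le\frac b\nu .$$
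*Then $R^*_T(\Theta)\ge\frac1{40}\min\{gT,\sqrt{\nu gT}\}$.*

*Proof.* Let $\Delta=\frac1{10}\min\{1,\sqrt{\nu/(gT)}\}$. Fix a strategy with worst-case regret $R$. We show that $R\ge\Delta gT/4$, so we may assume that $R\le\Delta gT$.

Consider independent Bernoulli losses with means $\mu_0=\frac12+\Delta b$, and let $y=\mathbb E_{\mu_0}\sum_t\theta_{I_t}$. The regret against $\xi_1$ is at least $\Delta(\langle y,b\rangle-gT)$, so $\langle y,b\rangle\le2gT$. Hence some $s$ satisfies $\langle y,v_s^2\rangle\le2gT/\nu$.

Set $\mu_\pm=\mu_0\mp\Delta v_s$. All means lie in $[0.4,0.7]$, where the Bernoulli KL-divergence is at most five times the squared difference of the means. By the chain rule [1, Lemma 3], the laws of the history satisfy
$$D(P_{\mu_0},P_{\mu_\pm})\le5\Delta^2\langle y,v_s^2\rangle\le\tfrac18 .$$
By Pinsker's inequality and the triangle inequality, $P_{\mu_+}$ and $P_{\mu_-}$ are within $1/2$ in total variation.

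The suboptimality gaps of any $\theta\in\Theta$ under $\mu_+$ and $\mu_-$ are non-negative, and their sum is at least
$$\langle\theta-\xi_s,\mu_+\rangle+\langle\theta-\xi'_s,\mu_-\rangle=\Delta\big(2\langle\theta,b\rangle-\langle\xi_s+\xi_s',b\rangle+\langle\xi_s-\xi_s',v_s\rangle\big)\ge\Delta g .$$
Summing over the rounds and integrating against $\min\{P_{\mu_+},P_{\mu_-}\}$ gives $2R\ge\Delta gT/2$. ∎

As a special case, suppose that each of $\theta_1,\dots,\theta_n$, with $n\ge2$, puts mass $a$ on a set $E_i$ of actions that none of the other $n-1$ can play. Apply the lemma to the triples $(\theta_i,\theta_{i+1},\mathbb 1_{E_i})$, with indices modulo $n$, taking $b=\frac14\mathbb 1_{\cup_iE_i}$, $g=a/2$ and $\nu=n/4$. Whatever the remaining policies are, we obtain
$$R_T^*(\Theta)\gtrsim\min\{aT,\sqrt{naT}\}.\tag{1}$$

### B. An Upper Bound

Our upper bounds use follow-the-regularized-leader (FTRL) with the loss estimates of EXP4 [14]. Given a convex regularizer $\Psi$ on the simplex over $[N]$, draw $I_t\sim P_t$, where
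$$P_t=\arg\min_P\Big\{\Psi(P)+\sum_{s<t}\langle P,\hat\ell_s\rangle\Big\},\qquad x_t=\sum_iP_t(i)\theta_i,\qquad\hat\ell_t(i)=\frac{\theta_i(A_t)}{x_t(A_t)}\ell_t(A_t).$$

For our regularizers, $P_t$ has full support, so the estimates are unbiased. Let $D_\Psi$ be the Bregman divergence of $\Psi$. By [15, Theorem 28.5], the regret is at most
$$\max\Psi-\min\Psi+\sum_t\mathbb E\Big[\langle P_t-P_{t+1},\hat\ell_t\rangle-D_\Psi(P_{t+1},P_t)\Big].\tag{2}$$
We call the expression in brackets the *stability term*. It does not change if the same number is subtracted from all coordinates of $\hat\ell_t$.

As in [7], we use a Tsallis entropy with a tunable exponent:
$$\psi(P)=-\frac1{\beta\eta}\sum_iP(i)^{1-\beta},\qquad\beta\in(0,\tfrac12],\quad\eta>0 .$$
It satisfies $\max\psi-\min\psi\le N^\beta/(\beta\eta)$, as well as the following standard estimate.

**Lemma 2.** *If $P$ has full support and $\eta\zeta(i)\ge-1/6$ for all $i$, then every distribution $Q$ satisfies*
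$$\langle P-Q,\zeta\rangle-D_\psi(Q,P)\le3\eta\sum_iP(i)^{1+\beta}\zeta(i)^2 .$$

*Proof.* The left side is a sum of concave functions of the coordinates $Q(i)$. Write $p=P(i)$. The $i$-th function has value $0$ and slope $-\zeta(i)$ at $p$. On $(0,2p]$, its second derivative is at most $-p^{-1-\beta}/(6\eta)$. Its slope at $2p$ is therefore non-positive, so its maximum is attained in $[0,2p]$. The quadratic upper bound on that interval has maximum at most $3\eta p^{1+\beta}\zeta(i)^2$. ∎

## IV. Equivalent Policy Sets with Different Regret

### A. Pairwise Divergences

The radially symmetric policies of [1, Example 2] are uniform and equidistant. These two properties alone do not make a policy set hard.

**Example 1** (Radial Symmetry and Hyperplanes). Let $d\ge2$, $N=2^d-1$ and $m=2^{d-1}$. Let $\Theta$ consist of $N$ uniform policies whose supports have size $m$, share $m/2$ common actions, and are otherwise disjoint. Let $\Theta'$ consist of the uniform distributions on the sets $\{j\in\mathbb F_2^d:\langle a,j\rangle=1\}$, for $a\ne0$.

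In both sets, any two supports have size $m$ and meet in $m/2$ actions, so the sets are pairwise equivalent. By (1), $R^*_T(\Theta)\gtrsim\sqrt{NT}$ for $T\ge N$. On the other hand, $\mathcal S(\Theta')<2$, so $R_T^*(\Theta')\le2\sqrt{T\log N}$.

### B. The General Case

The sets in Example 1 can be told apart by $\mathcal S$, or by any three policies. The next theorem removes both possibilities.

**Theorem 3.** *Let $2\le k\le\sqrt N$ and $0<\epsilon\le1/(8N)$. There are two sets $\Theta,\Theta'$ of $N$ policies over the same actions with the following properties.*

1. *Any $k$ policies of $\Theta$ are mapped to the corresponding policies of $\Theta'$ by a permutation of the actions. In particular, the sets are $k$-wise equivalent.*
2. *The difference $\theta_i'-\theta_i$ does not depend on $i$. The sets have the same $\mathcal S$, $\mathcal{TV}$, $\mathcal S^*$ and $D^*$, with $\mathcal S^*\le6\epsilon N$.*
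3. *For every $T\ge N/\epsilon$,*
$$R_T^*(\Theta)\gtrsim\sqrt{\epsilon NT}\qquad\text{and}\qquad R_T^*(\Theta')\lesssim k\sqrt{\epsilon T\log(eN/k^2)} .$$

A valid regret bound that depends only on the shared quantities must be at least $R_T^*(\Theta)$ on both sets. On $\Theta'$, it is therefore loose by the factor stated in the introduction. On these sets, no such bound improves on $\sqrt{2T\mathcal S^*\log N}$ by more than a factor $O(\sqrt{\log N})$.

The construction starts from two set systems, which we build in Appendix A.

**Lemma 4.** *For $n\ge k\ge2$, there are an integer $m$, sets $X,Y$ of size $mn$, and subsets $X_1,\dots,X_n\subseteq X$ and $Y_1,\dots,Y_n\subseteq Y$ of size $m$, such that:*

- *(a) for every $I\subseteq[n]$ with $|I|\le k$, some bijection $X\to Y$ maps $X_i$ onto $Y_i$ for all $i\in I$;*
- *(b) each $X_i$ has the same number, at least $m/4$, of elements that lie in no other $X_l$;*
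- *(c) $|Y_1\cup\dots\cup Y_n|\le2k^2m$.*

Both policy sets will contain both set systems. Each covers one of the two systems with a large mass common to all policies, which makes that system cheap to learn.

*Proof of Theorem 3.* Apply Lemma 4 with $n=N-2\ge k$. The action set is the disjoint union of $X$, $Y$ and $\{+,-\}$, and the policies are indexed by $[n]\cup\{+,-\}$. Let $\kappa=2\epsilon\log_2n$ and $\gamma=1-2\epsilon-\kappa\ge1/2$. Define
$$\xi_i=\epsilon U_{X_i}+\epsilon U_{Y_i}+\kappa U_{\{+,-\}}\quad(i\in[n]),\qquad\xi_\pm=\epsilon U_X+\epsilon U_Y+\kappa U_{\{\pm\}} .$$
For every index $i$, set
$$\theta_i=\xi_i+\gamma U_Y,\qquad\theta'_i=\xi_i+\gamma U_X .$$

*Equivalence.* Given $I\subseteq[n]$ with $|I|\le k$, exchange $X$ and $Y$ using the bijection in (a) and its inverse. This permutation preserves $\xi_\pm$ and each $\xi_i$ with $i\in I$, and it exchanges $U_X$ with $U_Y$. This proves the first claim.

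*The indices.* We have $\theta_i'-\theta_i=\gamma(U_X-U_Y)$, whose coordinates sum to zero. Hence $\mathcal S$, $\mathcal{TV}$ and $\mathcal S^*$ agree. Moreover,
$$\mathcal S^*\le\sum_j\max_i\xi_i(j)\le2\epsilon n+2\kappa\le6\epsilon N.$$

Next, let $\tau=(\theta_++\theta_-)/2$. This distribution minimizes $D(\theta_+,\cdot)+D(\theta_-,\cdot)$, and $D(\theta_\pm,\tau)=\kappa\log2=2\epsilon\log n$. For $i\in[n]$, joint convexity gives
$$D(\theta_i,\tau)\le\epsilon D(U_{X_i},U_X)+\epsilon D(U_{Y_i},U_Y)=2\epsilon\log n .$$
Thus $D^*(\Theta)=2\epsilon\log n$. The same argument applies to $\Theta'$.

*The regret of $\Theta$.* By (b), inequality (1) applies to $\theta_1,\dots,\theta_n$ with $a\ge\epsilon/4$. Since $n\ge N/2$ and $T\ge N/\epsilon$, this gives $R_T^*(\Theta)\gtrsim\sqrt{\epsilon NT}$.

*The regret of $\Theta'$.* For $j\in\{+,-\}$, let $\pi_P(j)=\kappa^{-1}\sum_iP(i)\theta_i'(j)$. Then $\pi_P$ is a distribution on $\{+,-\}$ that depends linearly on $P$. Run FTRL with
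$$\Psi(P)=\psi(P)+\frac1{\eta'}\sum_{j\in\{+,-\}}\pi_P(j)\log\pi_P(j).$$
The Bregman divergence of $\Psi$ dominates that of each summand. We split the expected stability term according to the observed action $j=A_t$.

Suppose that $j\in Y$, and let $s(j)=\max_i\theta'_i(j)$. Then
$$\sum_iP_t(i)^{1+\beta}\theta'_i(j)^2\le s(j)^{1-\beta}\sum_i\big(P_t(i)\theta'_i(j)\big)^{1+\beta}\le s(j)^{1-\beta}x_t(j)^{1+\beta}.$$
We have $x_t(Y)=\epsilon$, and (c) gives $\sum_{j\in Y}s(j)\le\epsilon(2k^2+1)\le3\epsilon k^2$. By Lemma 2 with $\zeta=\hat\ell_t\ge0$ and Hölder's inequality, these actions contribute at most
$$3\eta\sum_{j\in Y}x_t(j)^\beta s(j)^{1-\beta}\le9\eta\epsilon k^{2(1-\beta)} .$$

Suppose that $j\in X$. After subtracting the part common to all policies, the estimate becomes $\zeta(i)=\ell_t(j)\xi_i(j)/x_t(j)\ge0$. Here $x_t(j)\ge1/(2mn)$, $\xi_i(j)\le\epsilon/m$ and $\xi_i(X)=\epsilon$. By Lemma 2, these actions contribute at most
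$$3\eta\sum_iP_t(i)\sum_{j\in X}\frac{\xi_i(j)^2}{x_t(j)}\le6\eta n\epsilon^2\le3\eta\epsilon .$$

Suppose that $j\in\{+,-\}$. Then $\langle P,\hat\ell_t\rangle=\ell_t(j)\pi_P(j)/\pi_{P_t}(j)$. Recall the usual entropy inequality
$$\langle\pi-\pi',z\rangle-\frac{D(\pi',\pi)}{\eta'}\le\frac{\eta'}2\langle\pi,z^2\rangle\qquad(z\ge0).$$
It bounds the stability term by $\eta'/(2\pi_{P_t}(j))$. Action $j$ has probability $\kappa\pi_{P_t}(j)$, so the two actions contribute at most $\eta'\kappa$.

Substituting the three contributions in (2) gives
$$R^*_T(\Theta')\le\frac{N^\beta}{\beta\eta}+12\eta\epsilon k^{2(1-\beta)}T+\frac{\log2}{\eta'}+\eta'\kappa T .$$
Choose $1/\beta=2+\log(N/k^2)$, so that $(N/k^2)^\beta\le e$, and optimize over $\eta$ and $\eta'$. This yields
$$R_T^*(\Theta')\lesssim k\sqrt{\epsilon T\log(eN/k^2)}+\sqrt{\epsilon T\log N}.$$
The first term dominates, because $\log N\le k^2\log(eN/k^2)$. ∎

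Appendix B shows that $O(N^k)$ actions suffice for this separation, and that exponentially many in $k$ are necessary.

## V. A Nearly Matching Converse

We now turn to arbitrary policy sets. Let
$$\delta=\max_{i,l}\sum_j\frac{(\theta_i(j)-\theta_l(j))^2}{\theta_i(j)+\theta_l(j)}$$
be the largest triangular discrimination between two policies, with $0/0=0$. It is within a constant factor of the squared Hellinger diameter, and it takes the same value on pairwise equivalent sets. We assume $\delta>0$, since otherwise the regret is zero.

**Theorem 5.** *Let $\Theta$ and $\Theta'$ be $k$-wise equivalent sets of $N$ policies, with $k\ge2$. For every $T\ge N^2/\delta$ and $\beta\in(0,1/2]$,*
$$R^*_T(\Theta)\lesssim\sqrt{\frac N{\beta k^2}+\frac{N^\beta}{\beta^3}}\;R^*_T(\Theta').$$

If $k\le N^{1/2-\alpha}$, the choice $\beta=\alpha$ gives a factor $O(\alpha^{-3/2}\sqrt N/k)$. For every $k$, the choice $\beta=1/(2+\log N)$ gives a factor $O\big(\sqrt{N\log N}/k+\log^{3/2}N\big)$. There is no additive error, so the theorem also covers policies that are arbitrarily close to each other.

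The theorem uses the exact values of the divergences. Knowing the regret of every small subset up to constants would not be enough.

**Example 2** (Independent Supports). Let $\theta_i$ be uniform on $\{j\in[k]^N:j_i=1\}$. Among any $n$ of these policies, with $2\le n\le k$, each puts mass $(1-1/k)^{n-1}\ge1/e$ on actions that the others cannot play. By (1), their regret for $T\ge n$ is of order $\sqrt{nT}$, as for $n$ policies with disjoint supports. Yet $\mathcal S\le k$, so the full set has regret at most $\sqrt{2kT\log N}$, compared with order $\sqrt{NT}$ for disjoint supports. At $k=\sqrt N$, this ratio is still polynomial in $N$.

### A. The Exclusive Mass of a Policy

We take $\theta_1$ as a reference and define
$$u_i(j)=\theta_i(j)\,\mathbb 1\{\theta_i(j)>2\theta_1(j)\}.$$
If $z>2z'\ge0$, then $(z-z')^2/(z+z')\ge z/6$. Therefore
$$\sum_ju_i(j)\le6\delta.\tag{3}$$

For $i\in B\subseteq[N]$ and an action $j$ with $u_i(j)>0$, let
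$$M_i^B(j)=\sum_{l\in B}\min\Big\{\frac{\theta_l(j)}{\theta_i(j)},1\Big\}\in[1,|B|].$$
This is a fractional count of the policies in $B$ that play $j$ at least as often as $\theta_i$ does. Define the *exclusive mass* $r_i^B$ and the quantity $W$ by
$$r_i^B(\Theta)=\sum_{j:\,u_i(j)>0}\frac{u_i(j)}{M_i^B(j)},\qquad W(\Theta)=\max_{B\ne\emptyset}\ |B|\min_{i\in B}r_i^B(\Theta).$$
Removing other policies from $B$ can only increase $r_i^B$.

The cap at $1$ in $M_i^B$ confines the denominator to a bounded interval, on which the reciprocal can be approximated by a polynomial.

**Lemma 6.** *If $\Theta$ and $\Theta'$ are $k$-wise equivalent with $k\ge2$, then every $B$ of size $n\ge1$ satisfies*
$$\sum_{i\in B}r_i^B(\Theta)\le W(\Theta')\Big(1+\log n+\frac{4n}{k^2}\Big).$$

*Proof.* We first show that, for each $i\in B$,
$$r_i^B(\Theta)\le(1+4n/k^2)\,r_i^B(\Theta').\tag{4}$$
If $n=1$, then $r_i^B$ is a divergence of order two and (4) is immediate.

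For $n\ge2$, let $C$ be the Chebyshev polynomial of degree $k-1$, and set
$$c=C\Big(\frac{n+1}{n-1}\Big),\qquad q(M)=\frac1M\Big(c-C\Big(\frac{n+1-2M}{n-1}\Big)\Big).$$
Then $q$ is a polynomial of degree $k-2$. Since $|C|\le1$ on $[-1,1]$,
$$\frac{c-1}M\le q(M)\le\frac{c+1}M\qquad\text{for }M\in[1,n].$$
Also, $C$ is convex on $[1,\infty)$ with $C(1)=1$ and $C'(1)=(k-1)^2$. Hence $c\ge1+2(k-1)^2/(n-1)$, which gives $(c+1)/(c-1)\le1+4n/k^2$.

Expand the powers of $M_i^B(j)$ in $\sum_ju_i(j)\,q(M_i^B(j))$. The result is a linear combination of the sums
$$\sum_{j:\,u_i(j)>0}u_i(j)\prod_{s=1}^{p}\min\Big\{\frac{\theta_{l_s}(j)}{\theta_i(j)},1\Big\},\qquad p\le k-2 .$$
Each summand is homogeneous of degree one and involves only the policies $1,i,l_1,\dots,l_p$. Each sum is thus a divergence of order $k$, and the combination has the same value for both sets. It follows that $(c-1)r_i^B(\Theta)\le(c+1)r_i^B(\Theta')$, which proves (4).

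By the definition of $W$, some $i\in B$ has $r_i^B(\Theta')\le W(\Theta')/n$. For this $i$, (4) gives $r_i^B(\Theta)\le W(\Theta')(1/n+4/k^2)$. Remove $i$ from $B$ and repeat. Removal does not decrease the remaining exclusive masses, so the total is at most $W(\Theta')\sum_{p=1}^n(1/p+4/k^2)$. ∎

### B. A Lower Bound in Terms of Exclusive Mass

**Lemma 7.** *For every policy set and every $T\ge N^2/\delta$, we have $R_T^*(\Theta)\gtrsim\sqrt{(\delta+W(\Theta))T}$.*

*Proof.* Take two policies $\xi,\xi'$ that attain $\delta$. Apply Lemma 1 to this single pair, with $v=(\xi-\xi')/(\xi+\xi')$, $b=v^2/2$, $g=\delta/2$ and $\nu=1/2$. This gives $R^*_T\gtrsim\sqrt{\delta T}$. We may therefore assume that $W=W(\Theta)>96\delta$.

*Policies with comparable exclusive masses.* Let $B$ attain $W$, and let $n=|B|$. Fewer than $n/2$ indices in $B$ have $r_i^B>2W/n$, since otherwise those indices would form a set with value larger than $W$. Hence
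$$B'=\{i\in B:W/n\le r_i^B\le2W/n\}$$
has more than $n/2$ elements.

For $i\in B'$, let $w_i(j)=1/M_i^B(j)$ if $u_i(j)>0$ and $M_i^B(j)<n/8$, and let $w_i(j)=0$ otherwise. By (3), the discarded actions contribute at most $48\delta/n$ to $r_i^B$. With $a=W/(2n)$, we get
$$a\le\langle\theta_i,w_i\rangle\le4a\qquad(i\in B').\tag{5}$$

*The cost of the informative actions.* Let $\sigma=\sum_{i\in B'}w_i^2$. Fix an action $j$. The value $w_i(j)$ is a non-decreasing function of $\theta_i(j)$. If $\theta_i(j)$ is the $p$-th largest among the policies in $B'$, then $w_i(j)\le1/p$. In particular, $\sigma\le2$.

With all indices ranging over $B'$, we claim that
$$w_i(j)^2\sum_{l:\,\theta_l(j)\le\theta_i(j)}\theta_l(j)\le\theta_i(j)w_i(j)\qquad\text{and}\qquad\sum_{i:\,\theta_i(j)<\theta_l(j)}w_i(j)^2\le2w_l(j).$$
The first inequality holds because, when $w_i(j)>0$, its sum is at most $\theta_i(j)M_i^B(j)$. The second holds because its left side is at most
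$$\sum_{p\ge1}\min\{w_l(j),1/p\}^2\le\int_0^\infty\min\{w_l(j),1/p\}^2\,dp=2w_l(j).$$

Split the pairs $(i,l)$ into these two cases and sum over $j$. Using (5),
$$\sum_{l\in B'}\langle\theta_l,\sigma\rangle\le3\sum_{i\in B'}\langle\theta_i,w_i\rangle\le12a|B'| .$$
By Markov's inequality, the set $B''=\{l\in B':\langle\theta_l,\sigma\rangle\le24a\}$ has more than $n/4$ elements.

*The triples.* If $w_i(j)>0$, then
$$\frac1{|B''|}\sum_{l\in B''}\min\{\theta_l(j),\theta_i(j)\}\le\frac4n\,\theta_i(j)M_i^B(j)\le\frac{\theta_i(j)}2 .$$
Together with (5), this shows that the average of $\langle(\theta_i-\theta_l)_+,w_i\rangle$ over $l\in B''$ is at least $a/2$. For each $i\in B''$, choose $l(i)\in B''$ attaining at least this value, and set $v_i=w_i\mathbb 1\{\theta_i>\theta_{l(i)}\}$.

With $b=\sigma/192$, we then have
$$\langle\theta_i-\theta_{l(i)},v_i\rangle\ge\frac a2,\qquad\langle\theta_i+\theta_{l(i)},b\rangle\le\frac a4,\qquad\frac1{|B''|}\sum_{i\in B''}v_i^2\le\frac{768\,b}n .$$
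Lemma 1 with $g=a/4$ and $\nu=n/768$ gives $R_T^*\gtrsim\min\{WT/n,\sqrt{WT}\}$. Since $T\ge n^2/W$, the minimum equals $\sqrt{WT}$. ∎

### C. Proof of Theorem 5

Let $W'=W(\Theta')$, and run FTRL on $\Theta$ with the regularizer $\psi$ and $\eta\le1/6$. Fix a round, and write $P=P_t$ and $x=x_t$. Define
$$y_i(j)=\min\{\theta_i(j),2\theta_1(j)\},\qquad\bar y=\sum_iP(i)y_i\le x .$$

When $A_t=j$, we apply Lemma 2 to the shifted estimate $\zeta(i)=\ell_t(j)(\theta_i(j)-\bar y(j))/x(j)$, which is at least $-1$. Since $0\le\theta_i-y_i\le u_i$, the conditional expectation of the stability term is at most $6\eta(V_1+V_2)$, where
$$V_1=\sum_j\sum_iP(i)\frac{(y_i(j)-\bar y(j))^2}{x(j)},\qquad V_2=\sum_j\sum_iP(i)^{1+\beta}\frac{u_i(j)^2}{x(j)} .$$

*Bounding $V_1$.* Fix $j$ and omit it from the notation. If $\theta_1=0$, the $j$-th term vanishes. Otherwise, let $h=\sum_iP(i)(y_i-\theta_1)^2/\theta_1$.

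If $\bar y\ge\theta_1/4$, the $j$-th term is at most $\theta_1h/\bar y\le4h$. If $\bar y<\theta_1/4$, then $h\ge9\theta_1/16$ by Jensen's inequality. In this case the term is at most $\sum_iP(i)y_i^2/x\le2\theta_1\le4h$ as well. Finally,
$$\frac{(y_i-\theta_1)^2}{\theta_1}\le3\,\frac{(y_i-\theta_1)^2}{y_i+\theta_1}\le3\,\frac{(\theta_i-\theta_1)^2}{\theta_i+\theta_1}.$$
Summing over $j$ gives $V_1\le12\delta$.

*Bounding $V_2$.* For $s\ge1$, let $B_s=\{i:2^{-s}<P(i)\le2^{1-s}\}$, so that $|B_s|\le2^s$. If $i\in B_s$ and $u_i(j)>0$, then
$$x(j)\ge2^{-s}\sum_{l\in B_s}\theta_l(j)\ge\tfrac12P(i)\,u_i(j)\,M_i^{B_s}(j).$$
Combining this with Lemma 6,
$$V_2\le2\sum_s2^{(1-s)\beta}\sum_{i\in B_s}r_i^{B_s}(\Theta)\lesssim W'\sum_s2^{-s\beta}\Big(s+\frac{|B_s|}{k^2}\Big).$$
Here $\sum_ss2^{-s\beta}\lesssim\beta^{-2}$, and $\sum_s2^{-s\beta}|B_s|\le\sum_iP(i)^\beta\le N^{1-\beta}$.

*Tuning.* We have shown that $V_1+V_2\lesssim V$, where
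$$V=(\delta+W')\Big(\frac1{\beta^2}+\frac{N^{1-\beta}}{k^2}\Big).$$
Choose $\eta=\frac16\sqrt{N^\beta/(\beta TV)}$. This is at most $1/6$ because $TV\ge N^2/\beta^2$. By (2),
$$R_T^*(\Theta)\lesssim\sqrt{\frac{TVN^\beta}\beta}=\sqrt{\frac N{\beta k^2}+\frac{N^\beta}{\beta^3}}\ \sqrt{(\delta+W')T}.$$
Applying Lemma 7 to $\Theta'$ completes the proof. ∎

## VI. Conclusion

Divergences among $k$ policies determine the long-horizon minimax regret within a factor $1+\sqrt N/k$, up to logarithms, and no better. Adding $\mathcal S$, $\mathcal S^*$ and $D^*$ does not improve this factor. The chi-squared capacity of [6] depends jointly on all the policies, and it is not among the indices that Theorem 3 makes equal. The theorem shows that an index of this kind can be tight in general only if it captures interactions among roughly $\sqrt N$ policies.

We have not determined the exact logarithmic factors. In particular, we do not know whether $k=\sqrt N$ determines the regret up to a constant. It also remains open whether Theorem 5 holds for horizons shorter than $N^2/\delta$.

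## Appendix A. Proof of Lemma 4

We use interpolation on quadratically spaced nodes, as in [10], [11]. Let $d=k-1$. By Lagrange interpolation at the $d+1$ nodes $1,\ 2\cdot1^2,\dots,2d^2$, every polynomial $f$ of degree at most $d$ satisfies
$$f(0)=c_0f(1)+\sum_{s=1}^d(-1)^sc_sf(2s^2),$$
where
$$c_0=\prod_{s=1}^d\frac{2s^2}{2s^2-1},\qquad c_s=\frac2{2s^2-1}\cdot\frac{(d!)^2}{(d-s)!\,(d+s)!}\le\frac2{s^2}\quad(s\ge1).$$

Move the terms with odd $s$ to the left side. Taking $f=1$ shows that both sides then have the same total weight, which is at most $1+\pi^2/4<4$. After normalizing, we obtain random variables $Z,Z'$ on $\{0,\dots,2d^2\}$ with rational probabilities and the same first $d$ moments. They satisfy $\mathbb P(Z=0)\ge1/4$ and $Z'\ge1$.

Let $a=\lfloor(n-1)/(2d^2)\rfloor$, $L=1+aZ$ and $L'=1+aZ'$. These variables take values in $[n]$ and have the same first $d$ moments. Moreover,
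$$\mathbb P(L=1)\ge\tfrac14,\qquad L'\ge1+a\ge\frac n{2d^2}.$$

For each non-empty $J\subseteq[n]$, create
$$m\,\mathbb P(L=|J|)\Big/\binom{n-1}{|J|-1}$$
elements that belong to $X_i$ exactly when $i\in J$. Construct the sets $Y_i$ from $L'$ in the same way. Choose $m$ so that all these counts are integers.

Each $X_i$ has $m\,\mathbb P(L=1)$ elements that lie in no other set, which is (b). The two unions have sizes $mn\,\mathbb E[1/L]$ and $mn\,\mathbb E[1/L']$. Both are at most $mn$, and the second is at most $2d^2m$, which is (c). Add elements that belong to none of the subsets until $|X|=|Y|=mn$.

For $I\subseteq[n]$ of size $r\in[k]$, counting the sets $J\supseteq I$ gives
$$\Big|\bigcap_{i\in I}X_i\Big|=m\,\mathbb E\prod_{s=1}^{r-1}\frac{L-s}{n-s},$$
and likewise for the $Y_i$ with $L'$. The case $r=1$ shows that all the subsets have size $m$. The product is a polynomial in $L$ of degree at most $d$, so the intersection sizes of the two systems agree.

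By inclusion–exclusion, the Venn diagrams of $(X_i)_{i\in I}$ in $X$ and of $(Y_i)_{i\in I}$ in $Y$ have cells of equal sizes. Matching the cells gives the bijection in (a). ∎

## Appendix B. The Number of Actions

Call $(\theta_i(j))_{i\in[N]}$ the *column* of action $j$. Merging actions with proportional columns changes none of the divergences or indices. It also leaves the minimax regret unchanged. Indeed, given the merged action, the original one has a known law that does not depend on the policy. A learner can therefore simulate the original action, or ignore it and treat the observed loss as a random loss with the correct mean.

*$O(N^k)$ actions suffice.* In each set system of Lemma 4, regard the number of elements with each membership pattern as a non-negative variable. Fix the total size, the sizes of the intersections of at most $k$ sets, the number of elements exclusive to each set, and the size of the union. These are $O(n^k)$ linear equations, so a vertex of the resulting polytope is rational and has $O(n^k)$ non-zero coordinates. After rescaling $m$, it satisfies Lemma 4.

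Merging the actions with equal patterns, within $X$ and within $Y$, leaves $O(N^k)$ actions. The resulting policy sets are still $k$-wise equivalent and satisfy claims 2 and 3 of Theorem 3.

*Exponentially many actions are necessary.* We claim that two $k$-wise equivalent sets with at most $K$ actions each have the same minimax regret whenever $k\ge2+\log_2K$. A similar fact for set systems appears in [10].

Consider the rays of $\mathbb R^N_+$ on which the columns of the two sets have different sums. There are at most $2K$ such rays. If there are none, the sets coincide after merging and the claim follows.

Otherwise, choose a coordinate $i$ that is positive on one of these rays. Keep the rays on which it is positive, normalized so that $z_i=1$. While more than one ray remains, choose a coordinate $l$ on which they differ, and keep only those taking its least frequent value $c_l$. Each step at least halves their number, so one ray remains after at most $\log_2(2K)$ steps. The function
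$$f(z)=z_i\,\mathbb 1\{z_l=c_lz_i\text{ for all chosen }l\}$$
then defines a divergence of order at most $2+\log_2K$ that takes different values on the two sets. This contradicts their equivalence. ∎
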